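# How Much of the Instance Must a Scale-Invariant Learner See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known scale-invariant online algorithms inspect every feature of the current instance before choosing their weights. We ask whether this can be avoided, for example by fixing the weights in advance and clipping the prediction. Say that a learner has *width* $m$ if each of its predictions is an arbitrary function of $m$ linear forms of the instance, chosen before the instance arrives. With $d$ features, $T$ trials and width $d$, Kotłowski (2017) obtained regret proportional, up to logarithms, to a scale-invariant norm of the comparator. We determine the optimal factor in front of this norm at every smaller width, up to logarithms. For deterministic learners and fixed $m<d$ it is $\Theta(\min\{\sqrt T,(d^mT)^{1/(2m+2)}\})$, and an $O(d)$-time algorithm attains it. Thus the loss of a single linear measurement already costs a power of $T$. For randomized learners the factor is $\widetilde\Theta(\min\{T^{1/(2m+2)},d^{1/(2m)}\})$. In contrast, the second-order bound for general linear transformations can be attained at width one.

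**Keywords:** Online learning, scale invariance, improper learning, clipping, minimax regret, lower bounds.

## 1 Introduction

We study online prediction with linear comparators and no bounds on the data. In trial $t=1,\dots,T$, a learner predicts $\hat y_t$ for an instance $x_t\in\mathbb R^d$ and pays a convex, 1-Lipschitz loss. Its regret is measured against the predictions $u^\top x_t$ of a fixed vector $u$. Kotłowski (2017) gave an algorithm whose regret is at most
$$\Psi_T(u)=\sum_{i=1}^d|u_i|\,s_{T,i},\qquad\text{where}\quad s_{t,i}=\Big(\sum_{\tau\le t}x_{\tau,i}^2\Big)^{1/2},$$
up to logarithmic factors and an additive $O(\log T)$. Neither the predictions nor the bound depend on the units of the features.

That algorithm uses a permission granted by the protocol: in $\hat y_t=x_t^\top w_t$, the weight vector $w_t$ may depend on $x_t$. Each weight is adjusted according to the current value of its own feature. The model deployed in trial $t$ is therefore a sum of $d$ nonlinear functions.

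Some nonlinearity is needed, since an unexpectedly large instance can make a linear prediction arbitrarily bad. But clipping the output also removes this danger. Can the same bound be obtained with a clipped linear predictor, with some other link function, or with a network whose first layer is narrow? All these predictors have the form
$$\hat y_t=\varphi_t(M_tx_t),\qquad M_t\in\mathbb R^{m\times d},$$
where $M_t$ and $\varphi_t$ are fixed before $x_t$ arrives. We call $m$ the *width*. The restriction concerns prediction only, and the learner sees all of $x_t$ afterwards.

Let $V_m^{\rm det}(T,d)$ and $V_m^{\rm rand}(T,d)$ be the minimax regrets of deterministic and randomized learners of width $m$ against comparators with $\Psi_T(u)\le1$. At width $d$ both are $O(\log(dT))$ by Kotłowski's bound. Predicting zero gives $\sqrt T$. Our main result covers the widths in between.

**Theorem 1.** *Let $T\ge2$ and $1\le m<d$. Put $L=\min\{m,\lceil\log_2T\rceil\}$ and*
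$$D=\min\Big\{T,\Big\lfloor\frac d{m+1}\Big\rfloor\Big\},\qquad Q=D^{\frac m{m+1}}\,T^{\frac1{m+1}},\qquad P=\min\big\{T^{\frac1{m+1}},\,d^{\frac1m}\big\}.$$
*For a universal constant $C$,*
$$\tfrac12\sqrt Q\ \le\ V_m^{\rm det}(T,d)\ \le\ C\big(L\sqrt Q+\log(dT)\big),$$
$$\frac{\sqrt P}{60(L+1)^{3/2}}\ \le\ V_m^{\rm rand}(T,d)\ \le\ CL^{3/2}\sqrt{P\log(dT)}.$$

The theorem has several consequences.

- For deterministic learners and every fixed $d\ge2$, width $d-1$ forces regret at least $\frac12T^{1/(2d)}$. So the dependence of the weights on the instance cannot be reduced by even one dimension.
- With two features and $\Psi_T(u)=\sqrt T$, the best deterministic predictor with an arbitrary link has regret $\Theta(T^{3/4})$, against $\widetilde O(\sqrt T)$ at full width. Once $d\ge(m+1)T$, a deterministic learner of width $m$ can at best halve the guarantee of predicting zero.
- Randomization removes the polynomial cost when the width is logarithmic or the dimension is fixed. At fixed width and in high dimension, the exponent $1/(2m+2)$ remains.

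The cost is due entirely to the unknown scales. If the numbers $s_{T,i}$ are given in advance, linear predictions chosen before $x_t$ have regret $O(\log 2d)$; see Section 4.2.

Section 3 treats deterministic learners and Section 4 randomized ones. Section 5 shows that Kotłowski's second bound, which is invariant under all invertible linear maps, needs only width one.

### 1.1 Related work

Coordinate-wise invariant algorithms were introduced by Ross et al. (2013). The bounds of Kotłowski (2017) were refined by Kempka et al. (2019), Cutkosky (2020) and Mhammedi and Koolen (2020). All these algorithms update a scale for each feature from $x_t$ before predicting. Chen et al. (2026) settle when scale-invariant bounds exist for self-normalized martingales and for the square loss, again with $x_t$ fully visible.

At the other extreme, $w_t$ is chosen with no access to $x_t$. Cutkosky and Boahen (2017) showed that one cannot then adapt to both the comparator and the gradient scale. Kempka et al. (2019) point out that access to $x_t$ is what circumvents this result. Without such access, Cutkosky (2019), Mhammedi and Koolen (2020) and Cutkosky and Mhammedi (2024) obtain bounds with additional terms that are not invariant. Those lower bounds rely on the prediction being linear in $x_t$, so they do not apply even at width one. We know of no earlier results on the intermediate widths.

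Learning with limited attribute observation (Hazan and Koren, 2012) restricts the training data and assumes known bounds. In batch regression with the square loss, truncating a linear predictor suffices for optimal distribution-free rates in expectation (Mourtada et al., 2022). Section 5 is in a similar spirit.

Several of our tools are borrowed. Hiding an input in the kernel of the measurements is standard in information-based complexity (Traub et al., 1988). Our deterministic algorithm uses betting accounts (Orabona and Pál, 2016) and restarts upon scale changes (Mhammedi et al., 2019), and its levels resemble the scheme of Bentley and Saxe (1980). Our randomized algorithm combines Maurey's sampling argument (Pisier, 1981) with algorithmic chaining (Cesa-Bianchi et al., 2017).

## 2 Problem Setup

The learner knows $T$ and $d$. Trial $t$ proceeds as follows.

1. The learner chooses $M_t\in\mathbb R^{m\times d}$ and a measurable function $\varphi_t:\mathbb R^m\to\mathbb R$.
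2. The instance $x_t$ arrives, and the prediction is $\hat y_t=\varphi_t(M_tx_t)$.
3. The learner observes $x_t$ and a convex, 1-Lipschitz function $\ell_t$, and pays $\ell_t(\hat y_t)$.

The regret and its minimax value are
$$\mathrm{regret}_T(u)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(u^\top x_t)\big),\qquad V_m=\inf_{\text{learner}}\ \sup_{(x_t,\ell_t)_t}\ \sup_{\Psi_T(u)\le1}\mathbb E\,\mathrm{regret}_T(u).$$
The infimum is over deterministic learners for $V_m^{\rm det}$ and over randomized learners for $V_m^{\rm rand}$. The data are fixed before the learner draws its random bits.

Replacing the constraint by $\Psi_T(u)\le\beta$ multiplies the value by $\beta$, as one sees by rescaling the predictions and passing from $\ell$ to $\beta\ell(\cdot/\beta)$. Our lower bounds use only the absolute loss $\ell_t(\hat y)=|\hat y-y_t|$.

We write $g_t\in[-1,1]$ for a subderivative of $\ell_t$ at $\hat y_t$. By convexity,
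$$\mathrm{regret}_T(u)\le\sum_tg_t\hat y_t+u^\top h_T,\qquad h_t=-\sum_{\tau\le t}g_\tau x_\tau.\tag{1}$$
Let $\mathrm{clip}(z,c)$ denote the projection of $z$ onto $[-c,c]$. We will use
$$|z-\mathrm{clip}(z,c)|=(|z|-c)_+\le\frac{z^2}{4c}.\tag{2}$$

## 3 Deterministic Learners

### 3.1 Lower bound

If the learner has merged two features into one measurement, the adversary can hide a signal in the first by cancelling it with the second. The cancelling value may be huge, which makes the past of the second feature worthless to the comparator. However, that feature can be used again at a larger scale.

Suppose $d=m+1$, and count for each feature the signals hidden in it since it was last sacrificed. Whatever $M_t$ is, some column lies in the span of the preceding ones. The adversary can therefore increase one count while resetting only the preceding counts. The counts behave like the digits of an $(m+1)$-digit counter, so one of them reaches about $T^{1/(m+1)}$. A feature with $n$ hidden signals gives regret about $\sqrt n$. In higher dimension, each digit is replaced by a block of features.

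**Theorem 2.** *Let $1\le m<d$ and $\beta>0$. For every deterministic learner of width $m$, there are a sequence with absolute losses and a comparator with $\Psi_T(u)=\beta$ such that*
$$\mathrm{regret}_T(u)\ge\tfrac12\beta\sqrt Q.$$

The proof is in Appendix A. It uses only that the learner predicts the same value on $v$ and $-v$ for all $v$ in a subspace of codimension at most $m$. The theorem therefore also covers three stronger kinds of learner:

- those that choose their $m$ measurements adaptively within a trial (follow the branch on which all answers are zero);
- those whose link also receives $x_tx_t^\top$, and hence any norm or leverage score of $x_t$;
- those that fix an $m$-dimensional subspace, then see all of $x_t$, and then pick $w_t$ in the subspace.

### 3.2 The algorithm

Features that share a measurement can spoil it for one another by abruptly changing scale. Our algorithm responds with a rule of seniority. A feature that changes scale goes to level 0, where it is not measured. A feature that has sat through $n$ spoiled trials moves up one level. Features on high levels take a long time to replace, so these levels are rarely spoiled.

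Fix positive integers $q,L$ with $qL\le m$. Split the features into $q$ *teams* of size at most $k=\lceil d/q\rceil$, and set
$$n=\big\lceil(k^LT)^{1/(L+1)}\big\rceil,\qquad N=(L+1)n,\qquad c=\frac1{8\sqrt N},\qquad\varepsilon=\frac1{2dT}.$$
Feature $i$ has a unit $a_i$, initially zero, and is *active* when $a_i>0$. An active feature has two accounts $W_i^+,W_i^-$ and a counter $n_i$. Its *level* is $\min\{L,\lfloor n_i/n\rfloor\}$. A *cell* consists of the active features of one team on one level.

> **Algorithm 1.** In trial $t$, write $\xi_i=x_{t,i}/(8a_i)$ for active $i$.
>
> 1. Predict the sum, over all cells $G$ of level at least 1, of
> $$\mathrm{clip}\Big(\sum_{i\in G}(W_i^+-W_i^-)\xi_i,\ \ c\sum_{i\in G}(W_i^++W_i^-)\Big).$$
> 2. Observe $x_t$ and $g_t$. Feature $i$, active or not, *jumps* if $s_{t,i}>2a_i$. A cell is *spoiled* if it has level 0 or contains a jumping feature.
> 3. For $i$ in a spoiled cell, set $W_i^\pm\leftarrow(1-c)W_i^\pm$ and $n_i\leftarrow n_i+1$. For every other active $i$, set
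> $$W_i^\pm\leftarrow\big(1\mp g_t\xi_i-(|\xi_i|-c)_+\big)W_i^\pm.$$
> 4. For every jumping $i$, set $a_i\leftarrow s_{t,i}$, $n_i\leftarrow0$ and $W_i^\pm\leftarrow\varepsilon$.

The prediction is a sum of at most $qL\le m$ clipped linear forms, all known before $x_t$ arrives. The algorithm is invariant under rescaling of the features and takes $O(d)$ time per trial.

Each jump of feature $i$ opens an *epoch* $e$. It consists of the subsequent trials up to and including the next jump of $i$, or up to trial $T$ if there is none. The trials of the epoch other than its closing jump are *regular*. Let $a_e$ be the unit during the epoch and $W_e^\pm$ the accounts at its end, before they are reset. Define
$$H_e=-\sum_{t\text{ regular in }e}\frac{g_tx_{t,i}}{8a_e}.$$

**Lemma 3.** *During an epoch of feature $i$, the cell containing $i$ is spoiled in at most $N$ trials.*

**Lemma 4.** *We have $\sum_tg_t\hat y_t\le1-\sum_e(W_e^++W_e^-)$. Moreover, every epoch satisfies $W_e^++W_e^-\ge\varepsilon\exp(|H_e|-\sqrt N)$.*

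Both lemmas are proved in Appendix B. To derive a regret bound, note that a trial with $x_{t,i}\ne0$ is either regular in an epoch of $i$, or opens an epoch $e$ with $a_e\ge|x_{t,i}|$. Hence
$$|h_{T,i}|\le\sum_{e\text{ of }i}\big(a_e+8a_e|H_e|\big).$$
Put $b_e=8|u_i|a_e$. By (1) and Lemma 4,
$$\mathrm{regret}_T(u)\le1+\sum_e\Big(\frac{b_e}8+b_e|H_e|-\varepsilon e^{|H_e|-\sqrt N}\Big).$$
For $b>0$, the maximum of $bH-\varepsilon e^{H-\sqrt N}$ over $H\in\mathbb R$ is $b(\sqrt N+\log(b/\varepsilon)-1)$. The units of a feature more than double at each jump and never exceed $s_{T,i}$, so they sum to at most $2s_{T,i}$. This proves the following bound, which needs no knowledge of the comparator.

**Theorem 5.** *For every data sequence and every $u\in\mathbb R^d$, Algorithm 1 satisfies*
$$\mathrm{regret}_T(u)\le1+16\sum_{i=1}^d|u_i|s_{T,i}\Big(\sqrt N+\log\big(1+16dT|u_i|s_{T,i}\big)\Big).$$

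We now obtain the deterministic upper bound of Theorem 1. If $D=T$, then $Q=T$ and predicting zero suffices. Otherwise take $L$ as in Theorem 1 and $q=\lfloor m/L\rfloor$. Then $k\le2d/q\le4Ld/m\le16LD$, and so
$$(k^LT)^{1/(L+1)}\le16LD\,(T/D)^{1/(L+1)}\le32LQ.$$
The last step is immediate if $L=m$, and follows from $T\le2^L$ and $D\le Q$ otherwise. Thus $N\le66L^2Q$, as required.

When $D<T$ we have $d<(m+1)T$. For fixed $m$ the logarithm is then of lower order, and the two deterministic bounds agree up to a constant factor.

## 4 Randomized Learners

### 4.1 Lower bound

An adversary who does not know $M_t$ cannot cancel a signal exactly. It can instead put a signal on a set of features and very large noise on a second, smaller set. The signal is lost if the columns of the second set span those of the first.

Take a random decreasing chain of $m+2$ sets that ends with the empty set. The ranks of the corresponding columns lie in $\{0,\dots,m\}$, so two consecutive ranks agree. The adversary guesses where this happens. Noise on a large set spoils many features for the comparator, so those guesses must be made rarely. Balancing their frequencies gives the same exponent as before.

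**Theorem 6.** *For all $T,d,m\ge1$,*
$$V_m^{\rm rand}(T,d)\ge\max\Big\{1,\ \frac{\sqrt P}{60(m+1)^{3/2}}\Big\},$$
*even if all losses are absolute losses.*

The proof is in Appendix C. If $L<m$ then $P\le2$, so the theorem implies the randomized lower bound of Theorem 1 in all cases.

### 4.2 The algorithm

We use the Prod algorithm as a subroutine.

**Lemma 7** (Cesa-Bianchi et al., 2007, Lemma 2). *Let $\mathcal F$ be finite, let $\eta>0$, and suppose $\eta|r_{t,f}|\le\frac12$ for all $t$ and $f$. Let $\pi_t$ be the distribution on $\mathcal F$ proportional to $\prod_{\tau<t}(1-\eta r_{\tau,f})$. Then, for every $f\in\mathcal F$,*
$$\sum_t\mathbb E_{f'\sim\pi_t}r_{t,f'}\le\sum_tr_{t,f}+\eta\sum_tr_{t,f}^2+\frac{\log|\mathcal F|}\eta.$$

If the scales were known, we could apply the lemma with $\eta=\frac12$ to the $2d$ losses $\pm g_tx_{t,i}/s_{T,i}$. This would give linear predictions with regret at most $\frac12+2\log(2d)$ whenever $\Psi_T(u)\le1$.

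With unknown scales, we approximate the comparator successively by $n,n^2,\dots,n^m$ terms, where $n\approx P$. Each term guesses a feature and the trial from which its scale is relevant. Each measurement computes the difference of two successive approximations. A tree of copies of Prod selects the approximations at random. Appendix D gives the construction and proves the remaining part of Theorem 1.

**Theorem 8.** *For $T\ge2$, we have $V_m^{\rm rand}(T,d)\le CL^{3/2}\sqrt{P\log(dT)}$. The bound is attained by a scale-invariant learner whose predictions are sums of $L$ clipped linear forms.*

Unlike Algorithm 1, this learner is computationally inefficient and is tuned to the radius of the comparator class.

## 5 Full Scale Invariance

Let $S_t=\sum_{\tau\le t}x_\tau x_\tau^\top$ and $\|u\|_{S_T}^2=u^\top S_Tu$. Define $\gamma_t=x_t^\top S_t^\dagger x_t\in[0,1]$ and $\Gamma_t=\sum_{\tau\le t}\gamma_\tau$. Kotłowski's second algorithm has regret $\widetilde O(1+\|u\|_{S_T}\sqrt{1+\Gamma_T})$. His statement weights $\gamma_t$ by $g_t^2$, and then controls the unweighted sum by a logarithmic bound of Luo et al. (2016).

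That algorithm updates $S_t$ before predicting. We show that clipping can replace this step. Put
$$\Phi_t=\exp\Big(\tfrac12h_t^\top S_t^\dagger h_t-2\Gamma_t\Big),\qquad z_t=h_{t-1}^\top S_{t-1}^\dagger x_t,$$
and predict
$$\hat y_t=\Phi_{t-1}\,\mathrm{clip}\big(\tanh z_t,\tfrac23\big).\tag{3}$$
This learner has width one.

**Lemma 9.** *The predictions (3) satisfy $g_t\hat y_t\le\Phi_{t-1}-\Phi_t$ in every trial.*

The proof is in Appendix E. Let $\theta^2=h_T^\top S_T^\dagger h_T$. Since $h_T$ lies in the range of $S_T$, we have $u^\top h_T\le\|u\|_{S_T}\theta$. Summing the lemma and using (1),
$$\mathrm{regret}_T(u)\le1+\|u\|_{S_T}\theta-e^{-2\Gamma_T}e^{\theta^2/2}.$$
For $x,\theta\ge0$ and $\beta>0$,
$$x\theta-\beta^{-1}e^{\theta^2/2}\le x\sqrt{\log(1+\beta^2x^2)}$$
(Orabona and Pál, 2016, in the form of Kotłowski, 2017, Lemma 2). Taking $\beta=e^{2\Gamma_T}$ gives the following.

**Theorem 10.** *For every data sequence and every $u$, the width-one learner (3) satisfies*
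$$\mathrm{regret}_T(u)\le1+\|u\|_{S_T}\sqrt{\log\big(1+\|u\|_{S_T}^2\big)+4\Gamma_T}.$$

The bound is invariant under invertible linear maps. The predictions themselves need not be, because $z_t$ is not invariant in trials where the rank of $S_t$ grows.

Since $\|u\|_{S_T}\le\Psi_T(u)$, the lower bounds above can be large only if $\Gamma_T$ is large. At fixed $d$, this requires instances spanning many orders of magnitude. The coordinate-wise bound is distinguished by holding on such sequences, and this is the property that requires width.

## 6 Conclusions

We determined, up to logarithms, how the coordinate-wise invariant regret bound degrades when the learner predicts from $m$ linear measurements. Output clipping cannot replace the normalization of individual features. Every width below $d$ costs a deterministic learner a power of $T$, and every fixed width costs a randomized learner a power of $T$ in high dimension.

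Three questions remain open. The first is to close the logarithmic gaps in Theorem 1. The second is to attain the randomized rate efficiently. The third concerns smooth losses: our randomized lower bound uses the kink of the absolute loss at several scales, and smoothness may allow a better rate.

## Appendix A. Proof of Theorem 2

The adversary keeps a unit $a_i$ and a count $n_i$ for each feature, initially $a_i=1$ and $n_i=0$.

**Moves.** A *move* in trial $t$ is a pair of disjoint sets $A,B$ of features such that the columns of $M_t$ indexed by $A$ lie in the span of those indexed by $B$. Given a move, there is a vector $v_t\in\ker M_t$ with $v_{t,i}=a_i$ for $i\in A$ and $v_{t,i}=0$ outside $A\cup B$.

The adversary chooses $\sigma_t\in\{-1,1\}$ with $\sigma_t\varphi_t(0)\le0$ and plays
$$x_t=\sigma_tv_t,\qquad y_t=\sigma_t\beta.$$
The learner predicts $\varphi_t(0)$ and loses at least $\beta$. The adversary then increases $n_i$ by one for $i\in A$. It *resets* each $i\in B$, setting $n_i=0$ and $a_i=1+4\sum_{\tau\le t}|v_{\tau,i}|$.

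**A large count gives large regret.** Suppose that some count reaches a value $n_i\ge Q/2$. From then on the adversary plays $A=B=\emptyset$.

After the last reset of $i$, exactly $n_i$ of the entries $v_{t,i}$ equal $a_i$, and the others vanish. The earlier entries have total absolute value at most $a_i/4$. Since $n_i\ge1$,
$$\frac{\sum_tv_{t,i}}{s_{T,i}}\ge\frac{n_i-1/4}{\sqrt{n_i+1/16}}\ge3\sqrt{\frac{n_i}{17}}\ge\sqrt{\frac{n_i}2}\ge\frac{\sqrt Q}2.$$
Take $u=\beta e_i/s_{T,i}$, where $e_i$ is the $i$-th basis vector. Then $\Psi_T(u)=\beta$ and $|u^\top x_t|\le\beta$, so the comparator loses $\beta-u^\top v_t$ in trial $t$. The regret is at least $\sum_tu^\top v_t\ge\beta\sqrt Q/2$.

It remains to produce such a count. Put $\lambda=(T/D)^{1/(m+1)}$, so that $Q=D\lambda$. Recall that $D\le T$ and $(m+1)D\le d$.

**Case $\lambda<2$.** In each trial, let $B$ index a basis of the column space of $M_t$, and let $A$ be its complement. In the first $D$ trials at most $mD<d$ features are reset. Any other feature reaches the count $D>Q/2$.

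**Case $\lambda\ge2$.** Choose disjoint blocks $I_0,\dots,I_m$ of $D$ features each. In trial $t$, let $r_j$ be the rank of the columns of $M_t$ indexed by $I_0\cup\dots\cup I_{j-1}$, with $r_0=0$.

Since $r_{m+1}\le m$, there is a smallest $j\in\{0,\dots,m\}$ with $r_{j+1}\le j$. By minimality, $r_l\ge l$ for all $l\le j$, and hence $r_j=r_{j+1}=j$. We can therefore choose, one at a time, features $b_0,\dots,b_{j-1}$ with linearly independent columns and with $b_l\in I_0\cup\dots\cup I_l$. Their columns span those of $I_j$. The adversary plays
$$A=I_j,\qquad B=\{b_0,\dots,b_{j-1}\}.$$

Let $\nu=D(\lambda-1)\ge Q/2$, and suppose that all counts stay below $\nu$ for $T$ trials. Consider the potential
$$F=\sum_{l=0}^m\lambda^l\sum_{i\in I_l}n_i.$$
The increments on $A$ add $D\lambda^j$ to $F$. The resets remove at most $\nu\sum_{l<j}\lambda^l=D(\lambda^j-1)$. Thus $F$ grows by at least $D$ in each trial, and finally $F\ge DT$. On the other hand,
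$$F\le\nu D\sum_{l=0}^m\lambda^l=D^2(\lambda^{m+1}-1)=DT-D^2.$$
This contradiction shows that some count reaches $\nu$. The learner is deterministic, so the resulting sequence can be fixed in advance. ∎

## Appendix B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Fix a team, and let $R_j$ be the number of trials in which its cell of level $j$ is spoiled. Clearly $R_0\le T$.

For $j\ge1$, each such trial closes an epoch that has reached level $j$, and different trials close different epochs. Each of these epochs earlier spent $n$ spoiled trials on level $j-1$. A cell has at most $k$ members, so $nR_j\le kR_{j-1}$. It follows that
$$R_L\le(k/n)^LT\le n.$$
An epoch has at most $n$ spoiled trials on each of the levels $0,\dots,L-1$, and at most $R_L$ on level $L$. The total is at most $(L+1)n=N$. ∎

**Proof of Lemma 4.** Throughout the regular trials of an epoch, $s_{t,i}\le2a_e$. Hence
$$\sum_{t\text{ regular}}\xi_i^2\le\frac1{16}.\tag{4}$$
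In particular, $|\xi_i|\le\frac14$ whenever the cell of $i$ is not spoiled, and all accounts remain positive.

Consider a cell $G$ in one trial. Let $o$ be its contribution to the prediction, which is zero on level 0, and let $W_G$ be the total of its accounts. We claim that step 3 increases $W_G$ by at most $-g_to$.

If $G$ is spoiled, the change is $-cW_G\le-g_to$, because $|o|\le cW_G$. Otherwise put $z=\sum_{i\in G}\sum_{\sigma=\pm}\sigma W_i^\sigma\xi_i$. Then
$$|o-z|=(|z|-cW_G)_+\le\sum_{i\in G}\sum_\sigma W_i^\sigma(|\xi_i|-c)_+,$$
and therefore
$$-g_to\ge\sum_{i\in G}\sum_\sigma W_i^\sigma\big(-\sigma g_t\xi_i-(|\xi_i|-c)_+\big).$$
The right-hand side is the change in $W_G$, which proves the claim.

Sum the claim over cells and trials. There are at most $dT$ epochs, each starting with a total of $2\varepsilon$. This gives the first assertion.

For the second, fix an epoch and a sign $\sigma$. An unspoiled trial multiplies the account by $1+r$, where $r=-\sigma g_t\xi_i-(|\xi_i|-c)_+$ and $|r|\le2|\xi_i|\le\frac12$. By (2),
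$$\log(1+r)\ge r-r^2\ge-\sigma g_t\xi_i-\frac{\xi_i^2}{4c}-4\xi_i^2.$$
By Lemma 3 there are at most $N$ spoiled trials, each contributing $\log(1-c)\ge-2c$. By (4) and the Cauchy–Schwarz inequality, the spoiled regular trials contribute at most $\sqrt N/4$ in absolute value to $H_e$. Altogether,
$$\log\frac{W_e^\sigma}\varepsilon\ge\sigma H_e-\frac{\sqrt N}4-\frac1{64c}-\frac14-2cN=\sigma H_e-\frac58\sqrt N-\frac14\ge\sigma H_e-\sqrt N.$$
Choose $\sigma$ to be the sign of $H_e$. ∎

## Appendix C. Proof of Theorem 6

For the bound $V_m^{\rm rand}\ge1$, let $x_1=e_1$ have a uniformly random label $y_1=\pm1$, and let all later instances and labels be zero. The learner's expected loss is at least 1, while $u=y_1e_1$ has loss zero.

We may thus assume $P\ge8(m+1)$. Put
$$n=\lfloor P\rfloor,\qquad\delta=\frac1{8(m+1)^2},\qquad Z=\delta n^{m+1}.$$
Then $n\ge8(m+1)$, $n\ge\frac{16}{17}P$, $n^m\le d$ and $n^{m+1}\le T$. Fix a learner.

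**The data.** Identify $n^m$ of the features with the leaves of the complete $n$-ary tree of depth $m$. The other features are always zero. In each trial make the following draws, independently of one another and of the other trials.

- Draw a uniform path from the root to a leaf. Let $C_j$ be the set of leaves below its vertex at depth $j$, and let $C_{m+1}=\emptyset$.
- Draw a type $j\in\{0,\dots,m\}$ with probability $p_j=\delta n^{j+1}/T$. With the remaining probability the trial is idle. This is possible because $\sum_jp_j\le(m+1)\delta<1$.
- Draw a uniform sign $\sigma_t$ and a standard Gaussian vector.

For type $j$, put $A_t=C_j\setminus C_{j+1}$ and $B_t=C_{j+1}$. For an idle trial both sets are empty. Let $\zeta_t$ be the Gaussian vector restricted to $B_t$, and set
$$x_t=\sigma_t\mathbf 1_{A_t}+R_t\zeta_t,\qquad y_t=\sigma_t|A_t|.$$
The deterministic numbers $R_t$ will be chosen below. Finally, *cancel* trial $t$, replacing its instance and label by zero, if $\sum_{\tau<t}|A_\tau|>4(m+1)Z$. The sets $A_t,B_t$ keep their drawn values in cancelled trials.

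For every type $j$,
$$\frac Z{2T}\le p_j\,|C_j\setminus C_{j+1}|\le\frac ZT.\tag{5}$$
Hence $\mathbb E\sum_t|A_t|\le(m+1)Z$. By Markov's inequality, each trial is cancelled with probability at most $\frac14$.

**The learner's loss.** Suppose that $R_1,\dots,R_{t-1}$ have been chosen. Condition on the past, on the learner's random bits and on the current path, and suppose that trial $t$ is not cancelled. This fixes $M_t$ and $\varphi_t$.

The ranks of the columns of $M_t$ indexed by $C_0\supset\dots\supset C_{m+1}$ form a nonincreasing sequence of $m+2$ integers in $\{0,\dots,m\}$. So the ranks for $C_j$ and $C_{j+1}$ agree for some $j$. With probability $p_j$ the trial has this type. In that case $M_t\mathbf 1_{A_t}=M_tb$ for some $b$ supported on $B_t$, and
$$M_tx_t=M_t(\sigma_tb+R_t\zeta_t).$$
Let $\rho$ be the total variation distance between the laws of this vector for $\sigma_t=1$ and $\sigma_t=-1$. It is at most the distance between the laws of $\pm b/R_t+\zeta_t$, which tends to zero as $R_t\to\infty$. Since $|\hat y-a|+|\hat y+a|\ge2a$, the conditional expected loss is at least $|A_t|(1-\rho)$.

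By (5) and Fatou's lemma, the unconditional expected loss in trial $t$ has limit inferior at least $\frac34\cdot\frac Z{2T}$ as $R_t\to\infty$. Fix $R_t$ so that this expected loss is at least $Z/(4T)$. The learner's total expected loss is then at least $Z/4$.

**The comparator's loss.** Let $U$ be the set of leaves outside $B_1\cup\dots\cup B_T$, and let $u=\mathbf 1_U$. Its loss in trial $t$ is at most $|A_t\setminus U|$.

A given leaf belongs to $B_\tau$ with probability $\sum_{j<m}p_jn^{-j-1}=m\delta/T$. The set $A_t$ is disjoint from $B_t$ and independent of $B_\tau$ for $\tau\ne t$. A union bound gives $\mathbb E|A_t\setminus U|\le m\delta\,\mathbb E|A_t|$. So the comparator's total expected loss is at most $m(m+1)\delta Z\le Z/8$.

**The comparator's norm.** For $i\in U$, the number $s_{T,i}^2$ counts the uncancelled trials with $i\in A_t$. The cancellation rule gives
$$\sum_{i\in U}s_{T,i}^2\le4(m+1)Z+n^m\le5(m+1)Z,$$
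where the last step uses $n\ge8(m+1)$. By the Cauchy–Schwarz inequality, every realization satisfies
$$\Psi_T(u)\le\beta:=\sqrt{5(m+1)Zn^m}.$$

The expected regret is at least $Z/8$. Hence some realization of the draws gives at least this regret in expectation over the learner's bits alone. The number $\beta$ does not depend on the learner, so the scaling observation of Section 2 yields
$$V_m^{\rm rand}(T,d)\ge\frac Z{8\beta}=\frac{\sqrt n}{8\sqrt{40}\,(m+1)^{3/2}}\ge\frac{\sqrt P}{60(m+1)^{3/2}}.\qquad∎$$

## Appendix D. Proof of Theorem 8

If $L<m$, use only $L$ measurements. The value of $P$ for width $L$ is then at most 2. It therefore suffices to prove the bound $O(m^{3/2}\sqrt{P\log(dT)})$ for every $m$.

Put $n=\max\{4,\lceil P\rceil\}\le4P$. Then $n^{m+1}\ge T$ or $n^m\ge d$. In this appendix, norms are taken over the $T$ trials.

**Atoms.** An *atom* is either the zero rule or a prediction rule
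$$f_t=\pm\,2^{1-r}\,\frac{x_{t,i}}{s_{\tau,i}}\,\mathbf 1\{t>\tau\},\qquad i\le d,\quad\tau\le T,\quad0\le r\le\lceil\log_2T\rceil,$$
read as zero if $s_{\tau,i}=0$. Each $f_t$ is a linear form in $x_t$ whose coefficients are known before trial $t$. Its value does not change when the features are rescaled.

Fix the data and a comparator with $\Psi_T(u)\le1$. For each $i$ with $u_is_{T,i}\ne0$, let $\tau_i$ be the first trial with $s_{\tau_i,i}\ge s_{T,i}/T$. Choose $r$ with $s_{T,i}\le2^rs_{\tau_i,i}<2s_{T,i}$. With the sign of $u_i$, the corresponding atom is
$$f_t^{(i)}=\mathrm{sgn}(u_i)\,\theta_i\,\frac{x_{t,i}}{s_{T,i}}\,\mathbf 1\{t>\tau_i\},\qquad1<\theta_i\le2,$$
so $\|f^{(i)}\|_2\le2$. Define
$$p=\sum_i\frac{|u_i|s_{T,i}}{\theta_i}\,f^{(i)}.$$
This is a convex combination of the $f^{(i)}$ and the zero atom, and $p_t=\sum_{i:\tau_i<t}u_ix_{t,i}$. For $t<\tau_i$ we have $|x_{t,i}|\le s_{T,i}/T$, and for $t=\tau_i$ we have $|x_{t,i}|\le s_{T,i}$. Therefore
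$$\sum_t|u^\top x_t-p_t|\le2.\tag{6}$$

**Approximations.** For $1\le j\le m$, let $\mathcal F_j$ consist of all averages of $n^j$ atoms, with repetitions allowed. If $n^m\ge d$, add to $\mathcal F_m$ all combinations of $d$ atoms with coefficients in $\{0,\frac1{dT},\frac2{dT},\dots,1\}$. These sets of rules do not depend on the data. They satisfy
$$\log|\mathcal F_j|\le n^j\Lambda\qquad\text{for some }1\le\Lambda=O(\log(dT)).$$

Let $p^j$ be an element of $\mathcal F_j$ closest to $p$ in $\|\cdot\|_2$, and let $p^0=0$. The average of $n^j$ independent samples from the convex combination defining $p$ has mean squared distance at most $4n^{-j}$ from $p$. Also $\|p\|_2\le2$. Hence
$$\|p^j-p\|_2\le2n^{-j/2}\quad(0\le j\le m),\qquad\|p^j-p^{j-1}\|_2\le4n^{(1-j)/2}\quad(1\le j\le m).\tag{7}$$
If $n^m\ge d$, rounding the coefficients of $p$ also gives $\|p^m-p\|_2\le2/T$. So in either case,
$$\|p^m-p\|_1\le\sqrt T\,\|p^m-p\|_2\le2\sqrt n.\tag{8}$$

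**Chains.** Set
$$c_j=\frac{n^{1/2-j}}{\sqrt{m\Lambda}},\qquad\kappa_j=\frac1{4mc_j}.$$
A *chain* is a tuple $\omega=(f^1,\dots,f^m)\in\mathcal F_1\times\dots\times\mathcal F_m$, with the convention $f^0=0$. Define
$$\Delta_{t,j}=\mathrm{clip}(f_t^j-f_t^{j-1},c_j),\qquad z_{t,j}=\sum_{l\ge j}\Delta_{t,l}.$$
The chain predicts $z_{t,1}$, a sum of $m$ clipped linear forms. Since $c_{j+1}\le c_j/4$, we have $|z_{t,j}|\le2c_j$. For $0\le j\le m$, introduce the surrogate losses
$$\ell_t^j(\omega)=\ell_t(z_{t,1})+\sum_{l\le j}\kappa_lz_{t,l}^2.$$

Fix a prefix $v=(f^1,\dots,f^{j-1})$. On chains extending $v$, the loss $\ell_t^{j-1}$ depends only on $z_{t,j}\in[-2c_j,2c_j]$. On this interval $|z_{t,l}|\le2c_l$ for $l<j$, so each quadratic term is Lipschitz with constant $4\kappa_lc_l=1/m$. Thus $\ell_t^{j-1}$ is a 2-Lipschitz function of $z_{t,j}$. Let $b_{t,v}$ be its value at zero.

**The learner.** Each prefix $v$ of length $j-1<m$ runs a copy of Prod on $\mathcal F_j$ with $\eta=\kappa_j/4$. In each trial, the learner draws a chain by following the current distributions down from the empty prefix, and uses that chain's prediction.

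Let $\mathbb E_{t,v}$ denote expectation over a chain drawn in this way starting from $v$. After the trial, the copy at $v$ receives the losses
$$r_{t,f}=\mathbb E_{t,(v,f)}\,\ell_t^{j-1}-b_{t,v},\qquad f\in\mathcal F_j.$$
They can be computed because $x_t$ and $\ell_t$ have been revealed. They do not depend on the learner's random draws.

By the Lipschitz property, $|r_{t,f}|\le4c_j$ and $r_{t,f}^2\le4\,\mathbb E_{t,(v,f)}z_{t,j}^2$. In particular $\eta|r_{t,f}|\le\frac1{4m}$, so Lemma 7 applies. For every $f\in\mathcal F_j$ it gives
$$\sum_t\mathbb E_{t,v}\,\ell_t^{j-1}\le\sum_t\mathbb E_{t,(v,f)}\,\ell_t^j+16mc_jn^j\Lambda.$$
Apply this along the chain $\omega^*=(p^1,\dots,p^m)$, and mark its quantities with a star:
$$\mathbb E\sum_t\ell_t(\hat y_t)\le\sum_t\ell_t(z_{t,1}^*)+\sum_{j=1}^m\Big(\kappa_j\|z_{\cdot,j}^*\|_2^2+16mc_jn^j\Lambda\Big).\tag{9}$$

Clipping does not increase absolute values. So (7) and $n\ge4$ give $\|z^*_{\cdot,j}\|_2\le8n^{(1-j)/2}$. By (2) and (7),
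$$\|z_{\cdot,1}^*-p^m\|_1\le\sum_{j=1}^m\frac{4n^{1-j}}{c_j}.$$
Our choice of $c_j$ satisfies $n^{1-j}/c_j=mc_jn^j\Lambda=\sqrt{mn\Lambda}$. Combining these estimates with (6), (8) and (9), and using that $\ell_t$ is 1-Lipschitz,
$$\mathbb E\,\mathrm{regret}_T(u)\le36\,m\sqrt{mn\Lambda}+2\sqrt n+2.\qquad∎$$

## Appendix E. Proof of Lemma 9

Drop the index $t$ from $g_t$, $z_t$ and $\gamma_t$. We first note that
$$h_{t-1}^\top S_t^\dagger h_{t-1}=h_{t-1}^\top S_{t-1}^\dagger h_{t-1}-(1-\gamma)z^2,\qquad h_{t-1}^\top S_t^\dagger x_t=(1-\gamma)z.$$
If $x_t$ is in the range of $S_{t-1}$, these identities follow from the Sherman–Morrison formula on that range, since $1-\gamma=(1+x_t^\top S_{t-1}^\dagger x_t)^{-1}$. Otherwise $\gamma=1$, and they are the second case of the pseudoinverse update in Kotłowski (2017, Appendix E).

Substituting $h_t=h_{t-1}-gx_t$ gives
$$\frac{\Phi_t}{\Phi_{t-1}}=\exp\Big((1-\gamma)\big(-\tfrac12z^2-gz\big)+\gamma\big(\tfrac12g^2-2\big)\Big)\le\max\big\{e^{-z^2/2-gz},\ e^{-3/2}\big\}.$$
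Write $\phi=\mathrm{clip}(\tanh z,\frac23)$. It suffices to bound both terms of the maximum by $1-g\phi$. For the second term, $e^{-3/2}<\frac13\le1-g\phi$.

The first term is convex in $g$, so it suffices to consider $g=\pm1$. By symmetry we may take $z\ge0$. Since $\cosh z\le e^{z^2/2}$,
$$e^{-z^2/2-z}\le1-\tanh z\le1-\phi,\qquad e^{-z^2/2+z}\le\min\{1+\tanh z,\ e^{1/2}\}\le1+\phi,$$
where the last step uses $e^{1/2}<\frac53$. Hence $\Phi_t\le\Phi_{t-1}(1-g\phi)=\Phi_{t-1}-g_t\hat y_t$. ∎
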